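# The Limit of Threshold Selection for Fixed-Iteration Bit Flipping on the $(v,w)$-regular Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive thresholds lower the failure rate of parallel bit flipping decoders. We ask how many more errors they allow to correct. We answer for the standard configuration ensemble of $(v,w)$-regular codes of length $n$, with repeated edges counted with multiplicity, redundancy $\Theta(n)$, and $v=n^{\alpha+o(1)}$, $0<\alpha<1$. This range includes MDPC densities. For any fixed number of iterations, at least two, the best threshold policy passes from success to failure at
$$t=\frac{n}{4w}\Big(\ln\frac{2v}{\ln v}+o(1)\Big)$$
random errors. Two iterations with the constant threshold $\lceil v/2+\sqrt{v\ln v/8}\,\rceil$ reach this weight. Beyond it, and up to weight $(n/w)\ln n$, every threshold sequence fails, even one chosen with knowledge of the error. Majority thresholds correct $(\frac{\ln2}{2}+o(1))\frac nw$ fewer errors. The proofs use no independence assumption. They rest on an approximate density evolution that remains valid on graphs with many short cycles.

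## I. Introduction

We consider binary codes of length $n$ defined by $r$ parity checks, where each bit enters $v$ checks and each check involves $w$ bits. Given the parity-check matrix $H$ and the syndrome $s=He^{\mathtt T}$ of an error of weight $t$, Gallager's parallel decoder [2] builds an estimate $\bar e$ as follows.

> **Algorithm 1.** Set $\bar e=0$. For $i=1,\dots,k$, while $s\neq0$:
> 1. For each bit $j$, count its unsatisfied checks, $\mathtt{upc}_j$.
> 2. Set $\mathtt{th}^{(i)}=\text{ThresholdChoice}(i,s)$.
> 3. Flip all $\bar e_j$ with $\mathtt{upc}_j\ge\mathtt{th}^{(i)}$, and update $s$.

The positions where $e$ and $\bar e$ differ are the *discrepancies*.

Thresholds depending on the syndrome weight were studied in [3], [4]. Annechini, Barenghi and Pelosi [1] optimize them for two iterations, also using the numbers $z_0,z_1$ of checks that become or remain unsatisfied. They observe that ThresholdChoice could read even more of the decoder state. This suggests asking what an unrestricted ThresholdChoice can achieve. In particular, how far can it raise the error weight at which decoding breaks down?

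The available analyses do not settle this. Those of several iterations on moderate-density (MDPC) codes rely on independence or Markov assumptions [1], [5]–[8]. The unconditional results in [5], [9] concern one iteration; for instance, [5] guarantees the correction of $\Omega(\sqrt n\ln\ln n/\ln n)$ errors. Density evolution [10] has been used as a model for MDPC codes [11], but its proof needs tree-like neighborhoods. When $v=\Theta(\sqrt n)$, a typical bit lies on $\Theta(n)$ cycles of length four. A further difficulty is that a low threshold may flip half of all the bits, and a converse must exclude a recovery from such a state.

**Contributions.** Define
$$t_\gamma=\frac{n}{4w}\ln\frac{2v}{\gamma\ln v}.$$
For the ensemble of Section II and a fixed number $k\ge2$ of iterations, we prove that the transition occurs at $\gamma=1$ for the best thresholds and at $\gamma=4$ for majority thresholds. Threshold selection is therefore worth $t_1-t_4=\frac{\ln 2}{2}\frac nw$ errors, up to $o(n/w)$. A constant threshold and two iterations already collect this gain. The converse also covers decoders whose bits remember their earlier counters, such as the Black-Gray decoders of [12].

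Our tool combines the method of types with the counting of label-preserving matchings, which is familiar for bounded degrees [13]. We split the count into two causal processes, one for bits and one for checks, with an error small enough for polynomial degrees. The converse is in the spirit of the bounds on first order methods for Gaussian matrices in [14]. The critical condition is analogous to that of threshold decoding of superposition codes with constant power [15].

## II. Preliminaries

Each bit has $v$ sockets and each check has $w$ sockets. The $M=nv=rw$ sockets of the two sides are joined by a uniformly random matching, as in [10]. Repeated edges count with multiplicity, both in parities and in counters. For $v=\Theta(\sqrt n)$, a bit has $O(1)$ of them on average.

Throughout, $r=\Theta(n)$ and $v=n^{\alpha+o(1)}$, with $0<\alpha<1$ and $k$ fixed. Probabilities refer to the matching and to a uniform error of weight $t$, which by symmetry we may fix. We set
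$$p=p_1=\frac tn,\qquad p_0=1-p,\qquad \lambda=pw,\qquad \sigma=\sqrt{\frac{v\ln v}{8}},\qquad \varepsilon=\sqrt{\frac{\gamma\ln v}{2v}}.$$
Thus $v\varepsilon/2=\sqrt\gamma\,\sigma$, and $e^{-2\lambda}=\varepsilon$ when $t=t_\gamma$.

We write $a\lesssim b$ for $a\le n^{o(1)}b$, and $a\ll b$ for $a\le n^{-\Omega(1)}b$. The symbol $\nu$ denotes any quantity of size $n^{-\omega(1)}$.

A *local rule* decides whether a bit is flipped at iteration $i$ by a Boolean function of all the syndrome bits seen so far at its $v$ sockets. Each of the $(v+2)^k$ threshold sequences is a local rule. Stopping early amounts to using the threshold $v+1$.

Given a local rule, we label each edge by $(x;c_1,f_1,\dots,c_k,f_k)$. Here $x$ is the error value of its bit, $c_i$ is the syndrome bit of its check at the start of iteration $i$, and $f_i=1$ if its bit is flipped in that iteration. A *history* $h$ is a prefix of $(c_1,f_1,\dots,c_k,f_k)$. It has a *$c$-part* and an *$f$-part*.

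Let $N_x(h)$ count the edges with error value $x$ whose history begins with $h$. The table of these counts is the *type* of the run. The statistics used in [1], including $z_0$ and $z_1$, are determined by the type for $k=2$.

Put $\rho_x(b\mid h)=N_x(hb)/N_x(h)$, or $1/2$ if $N_x(h)=0$. Let $W_x(h)$ be the product of these ratios over the $c$-symbols of $h$. Let $U_x(h)$ be $p_x$ times their product over the $f$-symbols. Then
$$N_x(h)=M\,U_x(h)\,W_x(h).\tag{1}$$
For a fixed $f$-part, $W_x$ is a probability mass function (p.m.f.) on the $c$-part. For a fixed $c$-part, $U$ is a p.m.f. on the pair formed by $x$ and the $f$-part. Neither increases when $h$ is extended.

## III. Distribution of the Edge Histories

A type and a rule define two kinds of isolated random nodes.

- An *ideal bit* has a given error value $x$. At each iteration, each socket independently draws its next $c$-symbol from $\rho_x(\cdot\mid h)$, where $h$ is the history of that socket. The bit then emits on all its sockets the $f$-symbol prescribed by the rule.
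- An *ideal check* independently draws a Bernoulli$(p)$ value $x$ at each socket and emits their parity $c_1$. At iteration $i$, each socket independently draws its $f$-symbol from $\rho_x(\cdot\mid h)$. The check then emits $c_{i+1}$, the sum modulo 2 of $c_i$ and these symbols.

Let $P_{\rm bit}$ be the probability that $n$ independent ideal bits, $t$ of them erroneous, reproduce the given type on their sockets. Define $P_{\rm chk}$ likewise for $r$ independent ideal checks. The type is *plausible* if both probabilities are at least $e^{-\ln^2n}$.

**Lemma 1.** *For any local rule, the type of the run is plausible with probability at least $1-n^{O(1)}e^{-\ln^2 n}$, uniformly in the rule.*

*Proof.* There are $K=2\cdot4^k$ labels. Fix a type, with label counts $N(\omega)$. Take a labeling of the bit sockets that agrees with $e$ and obeys the rule, and a labeling of the check sockets that obeys the parity relations, both of this type.

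By induction on the iterations, the run produces these two labelings exactly when the matching joins equal labels. By the standard bound on the size of a type class [16, Thm. 11.1.3], this has probability
$$\frac{\prod_\omega N(\omega)!}{M!}\le(M+1)^K\prod_\omega\Big(\frac{N(\omega)}M\Big)^{N(\omega)}.$$
By (1), the last product equals the product of $W$ over the bit sockets times the product of $U$ over the check sockets. These two factors are the probabilities of the two labelings for ideal nodes.

Summing over the labelings, the type has probability at most $(M+1)^KP_{\rm bit}P_{\rm chk}$. There are at most $(M+1)^K$ types. ∎

We next define the result of one density evolution step. Let $\widetilde U_x(h)$ be $p_x$ times the probability that an ideal bit of value $x$ emits the $f$-part of $h$, when one uniformly chosen socket is fed the $c$-part of $h$. Let $\widetilde W_x(h)$ be the probability that an ideal check emits the $c$-part of $h$, when one socket is fed $x$ and the $f$-part of $h$.

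**Lemma 2.** *Fix a plausible type, $x$ and $h$. Take either an ideal bit of value $x$, with $\mu=vW_x(h)$, or an ideal check, with $\mu=wU_x(h)$. Let $A$ be the event that the node emits its part of $h$. Let $Y$ count its sockets whose label begins with $(x;h)$, and let $\Lambda=\ln^3n$. Then:*

*(a) $\mathbb E[Y1_B]\le\Lambda(1+\mu)\Pr(B)+\nu$ for every event $B$.*

*(b) If $\mu\ge\Lambda$, then $\mathbb EY\ge\frac\mu2(\Pr(A)-\nu)$. For every $\mu$, $\Pr(Y>0)\lesssim\mathbb EY/(1+\mu)+\nu$.*

*(c) If $N^*$ is the expected sum of $Y$ over all ideal nodes of that kind, then $(\sqrt{N_x(h)}-\sqrt{N^*})^2\lesssim1+\mu$. Consequently, omitting $x$ and $h$,*
$$\big(\sqrt U-\sqrt{\widetilde U}\big)^2\lesssim\frac1n+\frac1{MW},\qquad\big(\sqrt W-\sqrt{\widetilde W}\big)^2\lesssim\frac1n+\frac1{MU}.\tag{2}$$

*Proof.* Outside $A$ we have $Y=0$. Any array of inputs leading to $A$ has the probability it would have if the outputs of the node were frozen to its part of $h$. With frozen outputs, the sockets are independent. Hence $\Pr(A,\,Y=y)\le\Pr(Z=y)$ for all $y$, where $Z$ is binomial with mean $\mu$.

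It follows that $\Pr(Y>\Lambda(1+\mu))\le e^{-\Lambda}$, which gives (a). It also follows that $\Pr(A,\,Y<\mu/2)\le e^{-\mu/8}$, which gives (b) for $\mu\ge\Lambda$. For $\mu<\Lambda$, use $\Pr(Y>0)\le\mathbb EY$.

For (c), let $S$ be a sum of independent $[0,1]$-valued variables, with mean $m$. Chernoff's bound and the inequality $z\ln(z/m)-z+m\ge(\sqrt z-\sqrt m)^2$ give
$$\Pr\big(|\sqrt S-\sqrt m|\ge\sqrt\Lambda\big)\le2e^{-\Lambda}.$$
Apply this to the variables $Y$, truncated at $\Lambda(1+\mu)$ and rescaled. Truncation changes the total mean by at most $Me^{-\Lambda}\le1$. Thus
$$\Big|\sqrt{\textstyle\sum Y}-\sqrt{N^*}\Big|\le\Lambda\sqrt{1+\mu}+1,$$
except with probability $O(ne^{-\Lambda})<e^{-\ln^2n}$. By plausibility, some outcome satisfies this bound and has $\sum Y=N_x(h)$.

Finally, $N^*=M\widetilde UW$ for bits and $N^*=MU\widetilde W$ for checks, which yields (2). ∎

Exact density evolution would assert $U=\widetilde U$ and $W=\widetilde W$. We do not claim that the type stays close to the exact solution, since a step may amplify the errors in (2) by a power of $v$. The converse instead uses a property that every step preserves despite those errors.

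## IV. Decoding Radius and Thresholds

**Theorem 1.** *Fix $\gamma>1$ and $2-\sqrt\gamma<b_1\le b_2<\sqrt\gamma$, and let $t\le t_\gamma$. With probability $1-o(1)$, Algorithm 1 returns $e$ within two iterations, simultaneously for all*
$$\mathtt{th}^{(1)}\in\Big[\frac v2+b_1\sigma,\ \frac v2+b_2\sigma\Big],\qquad \mathtt{th}^{(2)}\in\Big[\frac v4,\frac{3v}4\Big].$$
*In particular, the constant threshold $\lceil v/2+\sigma\rceil$ succeeds for every $\gamma>1$, and the majority threshold $\lceil(v+1)/2\rceil$ succeeds for every $\gamma>4$.*

**Theorem 2.** *Fix $0<\gamma<1$, $\eta>0$ and $k$, and let $t_\gamma\le t\le(n/w)\ln n$. Take any family of $n^{O(1)}$ local rules, chosen before the code is drawn. With probability $1-n^{-\omega(1)}$, every rule in the family leaves at least $(1-\eta)t$ discrepancies after $k$ iterations. In particular, this holds for Algorithm 1 with any ThresholdChoice, even one that is given $H$ and $e$.*

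**Theorem 3.** *Fix $0<\gamma<4$ and $k\ge2$, and let $t=t_\gamma+o(n/w)$. With probability $1-o(1)$, $k$ iterations with the majority threshold leave $(\frac12+o(1))n$ discrepancies.*

The proofs are in Appendices A, B and C, respectively.

The idea behind Theorem 2 is as follows. The initial syndrome bits seen by a typical erroneous bit have likelihood ratio $v^{\gamma+o(1)}$, against prior odds $v^{-1+o(1)}$. For $\gamma<1$, that bit therefore behaves like a much larger population of correct bits. While this holds, the flips seen by a check reveal almost nothing new about the parity of its errors. The likelihood ratio then stays at most $v^{\gamma+o(1)}$ for one more iteration, however many bits were flipped.

**Thresholds from the syndrome weight.** Let $y$ be the initial syndrome weight. The likelihood-ratio criterion of [2], [4], which also underlies the minimization of first-iteration discrepancies in [1], suggests
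$$\mathtt{th}^{(1)}(y)=\Big\lceil\frac v2+\frac{\ln(n/t)}{2\ln((r-y)/y)}\Big\rceil.$$
For $t=t_\gamma+o(n/w)$, equation (3) below gives $y/r=(1-(1+o(1))\varepsilon)/2$ with probability $1-o(1)$. This threshold is then $v/2+(\gamma^{-1/2}+o(1))\sigma$. It lies in the window of Theorem 1 for every $\gamma>1$, because $\sqrt\gamma+1/\sqrt\gamma>2$. Choosing the first threshold separately in this way thus loses only $o(n/w)$ errors against a joint optimization of all $k$ thresholds.

## V. Numerical Comparison

The table evaluates our formulas on the BIKE parameters considered in [1], where $n=2r$ and $w=2v$.

| $r$ | $v$ | $t_4$ (majority) | $t$ in BIKE | $t_1$ (best thresholds) |
|---|---|---|---|---|
| 12,323 | 71 | 92 | 134 | 152 |
| 24,659 | 103 | 144 | 199 | 227 |
| 40,973 | 137 | 197 | 264 | 301 |

All three error weights fall between $t_4$ and $t_1$, where the threshold decides between success and failure. This agrees with the simulations of [1] on the first parameter set. There, two iterations leave about $370$ discrepancies on average with a majority threshold raised by $3$, and about $0.06$ with optimized thresholds.

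The comparison is only illustrative. Our theorems are asymptotic. They do not cover quasi-cyclic matrices, ensembles conditioned to have no repeated edges, or a number of iterations growing with $n$. They also leave open the size of the failure rate below the transition, which is what [1] optimizes.

## Appendix A. Success in Two Iterations

We prove Theorem 1. Call a set $D$ of bits *isolated* if every bit $j$ has fewer than $v/4$ edges that share their check with another edge of $D\cup\{j\}$. If the discrepancies lie in an isolated set, their counters exceed $3v/4$ and all other counters are below $v/4$. One iteration with any threshold in $[v/4,3v/4]$ then removes them.

To test isolation at $j$, expose the edges of $D\setminus\{j\}$ and then those of $j$, one at a time. An edge of $j$ is a *hit* if it lands on a check already reached. At most twice as many edges of $j$ share a check as there are hits, so it suffices to have fewer than $v/8$ hits. If each edge is a hit with conditional probability at most $1/50$, this fails for some $j$ with probability at most $ne^{-\Omega(v)}$.

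If $\lambda<1/100$, take $D$ to be the support of $e$. A hit has probability at most $(t+1)vw/(M-(t+1)v)=\lambda+o(1)$, so the first iteration decodes. From now on let $\lambda\ge1/100$.

**First iteration.** For an ideal check, $\widetilde W_x(1)=\frac12\big(1-(-1)^x(1-2p)^{w-1}\big)$. Since $Mp=r\lambda$, Lemma 1 and (2) give, with probability $1-o(1)$,
$$W_x(1)=\tfrac12\big(1-(-1)^x(1+o(1))e^{-2\lambda}\big)+O(n^{-1/2+o(1)}).\tag{3}$$

Condition on the set $X$ of check sockets matched to erroneous bits. It determines the syndrome and the values $W_x(1)$. We may assume (3). Since $\lambda\le\ln n$, we may also assume that no check has more than $\ln^2n$ sockets in $X$.

The edges of a bit are now a sample without replacement from $X$ or from its complement. The mean counter is at least $v/2+(\sqrt\gamma-o(1))\sigma$ for erroneous bits, and at most $v/2-(\sqrt\gamma-o(1))\sigma$ for correct bits.

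Let $D$ consist of the erroneous bits with counter below $v/2+b_2\sigma$ and the correct bits with counter at least $v/2+b_1\sigma$. It contains the discrepancies left by every admissible $\mathtt{th}^{(1)}$. Hoeffding's inequality for sampling without replacement [17] bounds the probability of a one-sided deviation $a\sigma$ by $e^{-2a^2\sigma^2/v}=v^{-a^2/4}$. Therefore
$$\mathbb E|D|\le t\,v^{-(\sqrt\gamma-b_2)^2/4+o(1)}+n\,v^{-(\sqrt\gamma+b_1)^2/4+o(1)}\ll n/w.$$
By Markov's inequality, $|D|\ll n/w$ with probability $1-o(1)$.

**Second iteration.** Condition further on the pair $(x,c_1)$ at every socket. This fixes $D$ and leaves the matching uniform within each of the four classes of sockets. By (3), the two classes with $x=1$ have size $\Theta(tv)$ and the other two have size $\Theta(M)$.

The isolation test exposes at most $(|D|+1)v$ edges, a vanishing fraction of each class. Hence a hit has probability
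$$O\Big(\frac{(|D|+1)v\ln^2n}{tv}\Big)\ \text{ if }x=1,\qquad O\Big(\frac{(|D|+1)vw}{M}\Big)\ \text{ if }x=0.$$
Both are $o(1)$, so $D$ is isolated with probability $1-o(1)$. ∎

## Appendix B. Failure of Every Threshold Sequence

We prove Theorem 2. Fix $\beta$ with $\gamma<\beta<1$. For large $n$, the hypotheses give $e^{-2\lambda}\le\varepsilon$, $1\le\lambda\le\ln n$ and $p=v^{-1+o(1)}$.

**Lemma 3.** *Let $P,Q$ be p.m.f.s on a set of bounded size. Suppose that pointwise*
$$|\sqrt P-\sqrt Q|\le(1+o(1))\varepsilon\sqrt P+\zeta,\qquad 0<\zeta^2\ll1/v.$$
*Then the product of $P/Q$ over $v-1$ independent samples from $P$ exceeds $v^\beta/2$ with probability $\ll1$.*

*Proof.* Put $\delta=1-\sqrt{Q/P}$ and $\Delta=\sum(\sqrt P-\sqrt Q)^2$, so that $\Delta\le(1+o(1))\varepsilon^2$. Under $P$ we have $\mathbb E\delta=\Delta/2$ and $\mathbb E\delta^2\le\Delta$.

Call a point *light* if $P<\zeta/\sqrt v$ there. Some sample is light with probability $O(\zeta\sqrt v)\ll1$. At every other point, $|\delta|\le2\varepsilon+(\zeta\sqrt v)^{1/2}=o(1)$. At those points, for fixed $\theta>0$,
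$$(P/Q)^\theta=(1-\delta)^{-2\theta}\le1+2\theta\delta+(\theta(2\theta+1)+o(1))\delta^2.$$
The quadratic on the right is positive for all real $\delta$, so we may average it over all points:
$$\mathbb E\big[(P/Q)^\theta1_{\text{not light}}\big]\le1+(2\theta(1+\theta)+o(1))\varepsilon^2.$$
By Markov's inequality, the probability that no sample is light and the product exceeds $v^\beta/2$ is at most $v^{\theta((1+\theta)\gamma-\beta)+o(1)}$. Choose $\theta$ with $(1+\theta)\gamma<\beta$. ∎

The type determines the number of discrepancies. By Lemma 1 and a union bound over the rules, it suffices to show that, for large $n$, no plausible type of any rule has fewer than $(1-\eta)t$ discrepancies.

Suppose that such rules and types exist for infinitely many $n$. Let $\pi(c)$ be the probability that the outputs of an ideal check begin with the sequence $c$. There are boundedly many quantities $U_x(h)$, $W_x(h)$ and $\pi(c)$. Pass to a subsequence on which their logarithms in base $n$ all converge in $[-\infty,0]$. Comparisons with a given power of $n$ are then exhaustive: either $\lesssim$ or $\gg$ holds, and either $\ll$ or $\gtrsim$ holds.

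A history has *depth* $i$ if it ends with $f_i$, and the empty history has depth $0$. We call such a history $h$, with $c$-part $c$,

- *common* if $\pi(c)\gg1/n$;
- *reliable* if it is common and $U_0(h),U_1(h)\gg1/n$;
- *typical* if it is common and $U_1(h)\gtrsim p$.

All three properties hold for the empty history and pass to prefixes. Since $wU_1(h)\le\lambda$, Lemma 2(a), with $B=A$, and Lemma 2(c) for checks show that
$$h\text{ not common}\ \Longrightarrow\ N_1(h)\lesssim1.\tag{4}$$

**Claim.** *Every typical history satisfies*
$$U_0(h)\gtrsim v^{-\beta},\qquad W_0(h)\gg1/n,\qquad W_1(h)/W_0(h)\to1.\tag{5}$$

This is clear at depth $0$. Assume it up to depth $i<k$.

**Step 1: a check hardly distinguishes the two error values.** Let $h$ be common of depth at most $i$, and let $b$ be a further $c$-symbol. Freeze the $c$-part of $h$, and let $w-1$ sockets independently draw $(x^l,f^l)$ from the corresponding p.m.f. $U$. For an $f$-part $f$, let $q(f)=U_1/(U_0+U_1)$ be the conditional probability that $x^l=1$ given $f^l=f$.

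The check emits the $c$-part of $hb$ when two conditions hold. The error values must have parity $c_1$, the first symbol of $hb$. The flips must also produce the later $c$-symbols. The second condition is an event $G$ that depends only on the $f^l$. Thus
$$\widetilde W_x(hb)=\tfrac12\,\mathbb E\big[1_G\,(1+(-1)^{x+c_1}\Pi)\big],\qquad \Pi=\prod_l(1-2q(f^l)).$$

If $f$ and the frozen $c$-part form a typical history, then (5) gives $q(f)\lesssim pv^\beta\ll1$. The other $f$-parts have total $U_1$-mass $\ll p$.

Let $S$ be the sum of $q(f^l)$ over the sockets with typical histories. Its terms are independent and at most $n^{-\Omega(1)}$, and
$$\mathbb ES=(w-1)\,p\,(1-n^{-\Omega(1)})=\lambda-o(1).$$
By Chernoff's bound, $S\ge\lambda-o(1)$ except with probability $\nu$. In that case $|\Pi|\le e^{-2S}\le(1+o(1))\varepsilon$. Hence
$$|\widetilde W_1(hb)-\widetilde W_0(hb)|\le(1+o(1))\varepsilon\big(\widetilde W_1(hb)+\widetilde W_0(hb)\big)+\nu.$$
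The larger of the two values is therefore at most $1+(2+o(1))\varepsilon$ times the smaller, plus $\nu$. Taking square roots and applying (2), we get
$$\big|\sqrt{W_1(hb)}-\sqrt{W_0(hb)}\big|\le(1+o(1))\varepsilon\sqrt{W_1(hb)}+\zeta,\qquad \zeta^2\lesssim\frac1n+\frac1{M\min_xU_x(h)}.\tag{6}$$
If $h$ is reliable, then $\zeta^2\ll1/v$.

**Step 2: the last two assertions of (5).** Let $h^*=hbf$ be typical of depth $i+1$. Then $h$ is typical, so $wU_0(h)\gg1$ and $MU_x(h)\gtrsim n$ for both $x$.

Since $h^*$ is common, Lemma 2(b) gives $\widetilde W_0(hb)\gg1/n$. By (2), $W_0(h^*)=W_0(hb)\gg1/n$. Here $\zeta^2\lesssim1/n$ in (6), so $W_1(h^*)/W_0(h^*)\to1$.

**Step 3: a change of measure.** It remains to bound $U_0(h^*)$. Write $W^*=W_1(h^*)$. Let $\Pr_x$ and $\mathbb E_x$ refer to an ideal bit of value $x$, and let $Y$ count its sockets with history $h^*$.

Let $T$ be the first depth in $\{1,\dots,i\}$ at which some socket has an unreliable history, and let $T=i+1$ if there is none. The likelihood ratio of the inputs through iteration $T$ is
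$$R=\prod_{l=1}^v\frac{W_1(h^l)}{W_0(h^l)},$$
where $h^l$ is the depth-$T$ history of socket $l$. For any $Z\ge0$ determined by these inputs,
$$\mathbb E_1[Z;\,R\le v^\beta]\le v^\beta\,\mathbb E_0Z.\tag{7}$$
In particular, $\mathbb E_1[Y;\,T=i+1,\,R\le v^\beta]\le v^\beta\mathbb E_0Y$. We show that the rest of $\mathbb E_1Y$ is $\ll vW^*$.

**Step 4: the case $R>v^\beta$.** Fix $j\le i+1$ and freeze the outputs of the bit to the $f$-part of $h^*$. Stop the inputs of a socket just after $c_m$, where $m$ is the first index such that $m=j$ or its depth-$m$ history is unreliable.

The possible outcomes have the form $gb$ with $g$ reliable of depth at most $i$. On this set, $W_1$ and $W_0$ are p.m.f.s. By (6), they satisfy the hypothesis of Lemma 3.

Suppose that a given socket has history $h^*$, that $T=j$, and that $R>v^\beta$. Then the outputs equal the frozen ones, and no socket is stopped before $c_j$. The given socket contributes a factor at most $2$ to $R$, by (5) and Step 2. The other $v-1$ factors therefore have product above $v^\beta/2$.

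Every input array in this event has the same probability as under frozen outputs, where the sockets are independent. By Lemma 3, the event has probability $\ll W^*$. Summing over the sockets and over $j$ gives
$$\mathbb E_1[Y;\,R>v^\beta]\ll vW^*.$$

**Step 5: the case $T\le i$ and $R\le v^\beta$.** Every unreliable history $g$ satisfies $N_x(g)\lesssim1+vW_x(g)$ for at least one $x$. This follows from (4) if $g$ is not common, and from (1) if $U_x(g)\lesssim1/n$.

For that $x$, Lemma 2(c) and (b) give
$$\Pr\nolimits_x(\text{some socket has history }g)\lesssim\frac1{np_x}.$$
If $x=1$, we use this bound directly. If $x=0$, we apply (7) to the event that some socket has history $g$ at depth $T$. Summing over $g$,
$$\Pr\nolimits_1(T\le i,\ R\le v^\beta)\lesssim\frac1t+\frac{v^\beta}n\lesssim\frac vn.$$
By Lemma 2(a), this event contributes $\lesssim(1+vW^*)v/n$ to $\mathbb E_1Y$. This is $\ll vW^*$, because $W^*\gg1/n$ and $v\ll n$.

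**Step 6: closing the induction.** Steps 3–5 give
$$\mathbb E_1Y\le v^\beta\,\mathbb E_0Y+n^{-\Omega(1)}vW^*.$$
Since $\mathbb E_xY=vW_x(h^*)\widetilde U_x(h^*)/p_x$, it follows that
$$\widetilde U_1(h^*)/p\le2v^\beta\,\widetilde U_0(h^*)+n^{-\Omega(1)}.$$
By Step 2, the first bound in (2) is $\ll1/v$ at $h^*$, for both $x$. Hence $U_1(h^*)\gtrsim p$ implies $\widetilde U_1(h^*)\gtrsim p$. The last display gives $\widetilde U_0(h^*)\gtrsim v^{-\beta}$, and (2) then gives $U_0(h^*)\gtrsim v^{-\beta}$. The Claim follows.

**Conclusion.** We assumed that fewer than $(1-\eta)t$ discrepancies remain. Then at least $\eta t$ erroneous bits were flipped an odd number of times. Some depth-$k$ history $h$ with an odd number of flips therefore has $N_1(h)\ge\eta tv/4^k$.

Since $U_1\le p$ and $W_1\le1$, equation (1) gives $U_1(h)\gtrsim p$ and $W_1(h)\gtrsim1$. By (4), $h$ is common, so it is typical. By (5) and (1), at least
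$$N_0(h)/v\gtrsim n\,v^{-\beta}\gg t$$
correct bits were also flipped an odd number of times. Each of them is a discrepancy, which is a contradiction. ∎

## Appendix C. Failure of Majority Thresholds

We prove Theorem 3. By Lemma 1 we may assume that the type is plausible.

By (3), the first counter of an ideal correct bit is binomial with parameters $v$ and $(1-(1+o(1))\varepsilon)/2$. By the moderate deviation estimate for the binomial law, it exceeds $v/2$ with probability
$$e^{-(1+o(1))v\varepsilon^2/2}=v^{-\gamma/4+o(1)}.$$
The same holds with one input fixed. Since $\gamma<4$, (2) gives, for both values of $c_1$,
$$U_0(c_1,1)=v^{-\gamma/4+o(1)}\gg1/w,\qquad U_0(c_1,0)=1-o(1).\tag{8}$$

We show by induction on $i\ge1$ that every depth-$i$ history $h$ with $f_1=0$ satisfies
$$U_0(h)=2^{1-i}+o(1),\qquad W_0(h)=2^{-i}+o(1).\tag{9}$$
The case $i=1$ follows from (3) and (8).

Assume (9) at depth $i<k$, and freeze the $c$-part of such an $h$. The value $(x,f_1,\dots,f_{i-1})=(0,\dots,0)$ has two continuations, $f_i=0$ and $f_i=1$. By (8) or (9), both have $U$-mass at least some $u\gg1/w$.

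Condition on the error values and the first $i-1$ flips of the other $w-1$ sockets of an ideal check. The bias of the parity of their $i$-th flips is a product of independent factors, each of expected absolute value at most $1-2u$. Therefore
$$|\widetilde W_0(h0)-\widetilde W_0(h1)|\le(1-2u)^{w-1}=\nu.$$
By (2) and (9), $\rho_0(1\mid h)=\frac12+O(n^{-1/2+o(1)})=\frac12+o(v^{-1/2})$.

An ideal correct bit with $f_1=0$ thus receives conditionally independent inputs of bias $o(v^{-1/2})$. By the central limit theorem, it flips at iteration $i+1$ with probability $\frac12+o(1)$, whatever its past and also with one input fixed. Together with (2), this proves (9) at depth $i+1$.

By (1) and (9), the $2^{2k-1}$ labels with $x=f_1=0$ are asymptotically equally frequent and cover all but $o(M)$ edges. For $k\ge2$, half of them have an odd number of flips. Hence $(\frac12+o(1))n$ discrepancies remain. ∎
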